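# A 45-Degree Threshold for Complex Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-valued random features are known to reduce the variance of approximations to dot product kernels. We determine how far they can improve the Gaussian process posterior computed from such an approximation. Let $s$ bound the information gain of the data, and let $\epsilon$ be the required relative error of the posterior covariance. First, we show that a Hermitian approximation chosen independently of the noise level needs $\Omega(s/\epsilon)$ features, however these are drawn, coupled or fitted to the inputs. Second, we pass this barrier by multiplying the term of each feature by a complex random weight whose higher moments vanish. This makes the bias of the posterior exponentially small, also for non-Gaussian features such as polynomial sketches. Third, we find the optimal number of features for high-dimensional polynomial kernels when the approximate kernel matrix has numerical range in a sector of half-angle $\theta\le\pi/2$. It is of order $\epsilon^{-2}+s\,g_\theta(\epsilon)$, where $g_\theta(\epsilon)$ is $1/\epsilon$ below $45$ degrees, $1/\sqrt\epsilon$ at $45$ degrees, and $\log^{2-2\theta/\pi}(1/\epsilon)$ above.

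## 1 Introduction

Random features (Rahimi and Recht, 2007) replace a kernel $k$ by a random kernel $\hat k$ of small rank $D$. The cost of Gaussian process (GP) regression on $N$ points then drops to $\mathcal O(ND^2+D^3)$. For *polynomial kernels*, from which other dot product kernels are built, the usual features are *polynomial sketches* (Kar and Karnick, 2012; Pham and Pagh, 2013; Hamid et al., 2014; Ahle et al., 2020).

Wacker et al. (2024), extending an idea of Choromanski et al. (2017), made these sketches complex-valued. In degree $p$ this lowers the worst-case variance from about $3^p/D$ to about $2^p/D$. They insert the complex kernel into the GP formulas and keep the real part of the result. Later work obtained the same gain with real outputs (Wacker et al., 2023), in trace estimation (Meyer and Avron, 2023) and for TensorSketch (Sharma et al., 2026). All these approximations are Hermitian and positive semi-definite.

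Variance is only one source of error. The posterior is nonlinear in the kernel, so an unbiased kernel gives a biased posterior (Jacot et al., 2020; Potapczynski et al., 2021). This *inversion bias* can be reduced by adapting the sketch to one regression problem. Known methods use rescaling (Dereziński et al., 2021), determinantal sampling (Dereziński et al., 2020), or weights computed from ridge leverage scores, which bring the dependence on the bias $\epsilon$ down to $\epsilon^{-2/3}$ (Niu et al., 2025). Other methods replace the plug-in estimator by a corrected or iterated one (Potapczynski et al., 2021; Liu and Schäfer, 2026; Ma et al., 2026). The lower bounds on inversion bias that we know concern particular sampling schemes (Dereziński et al., 2021, Theorem 10).

We keep the procedure of Wacker et al. (2024): draw one complex low-rank kernel, use it at any noise level, and take the real part of the posterior. We determine the best accuracy this procedure can reach. Our contributions are the following.

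**Lower bounds for all sketches.** We classify approximate kernels by the half-angle $\theta$ of a sector containing their numerical range, and bound the bias of the posterior variance from below in terms of $\theta$ and the rank alone. The existing constructions have $\theta=0$. For them the relative bias is at least of order $s/D$, where $s$ bounds the information gain, and no variance reduction can remove it.

**Complex weights.** We multiply the term of each feature by an independent complex number $c$ with $\mathbb E[c]=1$ and $\mathbb E[c^2]=\dots=\mathbb E[c^n]=0$. The bias then decays like $D^{-n}$, while the variance of the kernel estimate barely changes. The weights depend neither on the data nor on the law of the features. Cancelling bias with complex noise goes back to measurement error models with Gaussian errors (Stefanski, 1989; Novick and Stefanski, 2002). We have not seen it used for sketching.

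**Optimal number of features.** For polynomial kernels in high dimension, the two bounds match up to constants that depend only on $\theta$:

| Angle | Features needed for relative root mean squared error $\epsilon$ |
|---|---|
| $0\le\theta<\pi/4$ | $\epsilon^{-2}+s/\epsilon$ |
| $\theta=\pi/4$ | $\epsilon^{-2}+s/\sqrt\epsilon$ |
| $\pi/4<\theta\le\pi/2$ | $\epsilon^{-2}+s\log^{2-2\theta/\pi}(1/\epsilon)$ |

Section 2 fixes the setting. Section 3 gives the lower bounds, Section 4 introduces and analyzes the weighted sketches, and Section 5 combines the two for polynomial kernels. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We write $|\mathbf a|$ for the Euclidean norm, $\|\mathbf A\|$ and $\|\mathbf A\|_F$ for the operator and Frobenius norms, and $\mathbf A^*$ for the conjugate transpose. If the *Hermitian part* $(\mathbf A+\mathbf A^*)/2$ is at least $\delta\mathbf I$ with $\delta>0$, then $\|\mathbf A^{-1}\|\le1/\delta$.

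For a complex random variable $Z$, let $\|Z\|_q:=(\mathbb E|Z|^q)^{1/q}$ and $\mathbb V[Z]:=\mathbb E|Z-\mathbb EZ|^2$. The letter $C$ denotes an absolute constant that may change between occurrences. For $\theta\in[0,\pi/2]$, define
$$S_\theta:=\{0\}\cup\{c\in\mathbb C:|\arg c|\le\theta\},\qquad \gamma:=2-2\theta/\pi .$$

### 2.2 Sketches and Approximate Posteriors

Let $k$ be a real positive definite kernel. Let $X=(x_1,\dots,x_N)$ be training inputs with kernel matrix $\mathbf K$, labels $\mathbf y\in\mathbb R^N$ and noise variance $\lambda>0$. The posterior mean and covariance are
$$\mu_N(x)=k(x,X)(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y,\qquad k_N(x,x')=k(x,x')-k(x,X)(\mathbf K+\lambda\mathbf I)^{-1}k(X,x').\tag{1}$$

**Definition 1.** A *sketch* is a random function $\hat k(x,x')=\Phi(x)^\top\boldsymbol\Gamma\,\overline{\Phi(x')}$, where the integer $M$, the map $\Phi$ into $\mathbb C^M$ and the matrix $\boldsymbol\Gamma\in\mathbb C^{M\times M}$ have an arbitrary joint law. Its *size* is $\mathbb E[M]$. It has *angle* $\theta$ if, almost surely, $\mathbf a^*\boldsymbol\Gamma\mathbf a\in S_\theta$ for all $\mathbf a\in\mathbb C^M$.

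Replacing $k$ by $\hat k$ defines $\hat{\mathbf K}$, $\hat\mu_N$ and $\hat k_N$. Angle $0$ means Hermitian and positive semi-definite. The restriction $\theta\le\pi/2$ keeps two properties of that case for every draw. First, $\|(\hat{\mathbf K}+\lambda\mathbf I)^{-1}\|\le1/\lambda$. Second, $\operatorname{Re}\hat k_N(x,x)\ge0$, because $\hat k_N(x,x)$ is a Schur complement of a matrix with positive semi-definite Hermitian part.

**Definition 2.** A sketch is *$(s,\epsilon)$-accurate* if
$$\mathbb E\big[(\operatorname{Re}\hat k_N(x,x')-k_N(x,x'))^2\big]\le\epsilon^2\,k_N(x,x)\,k_N(x',x')$$
for all $x,x'$, all training sets and all $\lambda>0$ with $\log\det(\mathbf I+\mathbf K/\lambda)\le s$.

The log-determinant is twice the information gain, and it dominates the effective dimension $\operatorname{tr}\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$. The empty training set is allowed, and gives the mean squared error of the kernel itself. The criterion is pointwise. It is weaker than spectral approximation (Avron et al., 2017), which asks one draw to be accurate in all directions at once.

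## 3 Lower Bounds

Our lower bounds use only the bias of the posterior variance on one dataset. The proof is in Appendix A.

**Theorem 3.** *Let $s>0$ and $0<\epsilon<1/4$. Suppose that $k(x_i,x_i)=1$ for all $i$ and that $r:=N^2/\|\mathbf K\|_F^2\ge s/\epsilon$. Let $\hat k$ be a sketch of angle $\theta$ and size at most $D$ such that*
$$\big|\mathbb E[\operatorname{Re}\hat k_N(x_i,x_i)]-k_N(x_i,x_i)\big|\le\epsilon\,k_N(x_i,x_i)\qquad\text{for all } i\text{ and all }\lambda\ge N/s .$$
*Then the following hold.*

1. *If $\theta<\pi/4$, then $D\ge s\cos(2\theta)/(16\epsilon)$.*
2. *If $\theta\le\pi/4$, then $D\ge s/(8\sqrt\epsilon)$.*
3. *If $\theta\le\pi/2$, then $D\ge s\,(\log(1/\epsilon)/23)^{\gamma}$.*

**Scope.** For $\lambda\ge N/s$ we have $\log\det(\mathbf I+\mathbf K/\lambda)\le N/\lambda\le s$, so the theorem applies to every $(s,\epsilon)$-accurate sketch. The sketch may be biased and may depend on the training inputs, but it may not depend on $\lambda$. Part 1 therefore covers the real and complex sketches of Wacker et al. (2024), including TensorSRHT and the data-driven optimized Maclaurin method. Averaging the posteriors of independent copies does not help, since it preserves the bias.

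**The role of 45 degrees.** The leading term of the bias is governed by the real part of $\operatorname{tr}\hat{\mathbf K}^2$. A positive semi-definite matrix of rank $D$ and trace $N$ has $\operatorname{tr}\hat{\mathbf K}^2\ge N^2/D$, which can far exceed $\operatorname{tr}\mathbf K^2$. Squared eigenvalues can have real part zero only when their arguments reach $\pi/4$, and negative real part only beyond it.

**Remark 4.** Part 3 also covers extrapolation. It holds for $\sum_ja_j\hat k_N^{(j)}$, with fixed real coefficients $a_j$ and sketches of angle $\theta$ and sizes $D_j$, if we set $D:=\sum_j|a_j|D_j$. For Hermitian sketches this weighted size must be $\Omega(s\log^2(1/\epsilon))$.

## 4 Complex-weighted Sketches

We define the sketches in Section 4.1, construct weights in a given sector in Section 4.2, and analyze the posterior in Section 4.3.

### 4.1 Construction

A *feature* for $k$ is a complex random function $\phi$ with finite moments and $\mathbb E[\phi(x)\overline{\phi(x')}]=k(x,x')$.

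**Definition 5.** A *weight of order $n\ge2$ and radius $L$* is a complex random variable $c$ such that
$$\operatorname{Re}c\ge0,\qquad|c|\le L,\qquad\mathbb E[c]=1,\qquad\mathbb E[c^j]=0\quad(2\le j\le n).$$
The weight of order $1$ is the constant $c=1$. We write $v:=\mathbb E|c|^2$.

We always have $1\le v\le2L$, because $\mathbb E[c^2]=0$ implies $v=2\,\mathbb E(\operatorname{Re}c)^2$. Given a feature and a weight, the *weighted sketch* of size $D$ is
$$\hat k(x,x'):=\frac1D\sum_{\ell=1}^Mc_\ell\,\phi_\ell(x)\overline{\phi_\ell(x')},\qquad M\sim\operatorname{Poisson}(D),\tag{2}$$
where $M$, the copies $c_\ell$ and the copies $\phi_\ell$ are all independent. It has angle $\theta$ whenever $c\in S_\theta$. By the Woodbury identity, its posterior needs one $M\times M$ factorization, as in the unweighted case.

**Example 1 (Two-point weight).** The uniform law on $\{1+\mathrm i,1-\mathrm i\}$ has order $2$, angle $\pi/4$ and $v=2$.

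**Example 2 (Fejér weight).** Let $w=e^{\mathrm i\varphi}$, where $\varphi\in[-\pi,\pi]$ has density $\sin^2(n\varphi/2)/(2\pi n\sin^2(\varphi/2))$, and put $c=n(1-w)$. We have $\mathbb E[w^j]=1-j/n$ for $0\le j\le n$. Thus $\mathbb E[P(c)]=P(0)+P'(0)$ holds for the polynomials $P(c)=(1-c/n)^j$, and hence for all polynomials of degree at most $n$. So $c$ has order $n$, radius $2n$, angle $\pi/2$ and $v=2n$.

**Proposition 6.** *For the sketch (2) with a weight of order $n$, every polynomial of degree at most $n$ in values of $\hat k$ is an unbiased estimator of the same polynomial in values of $k$. If $n\ge2$, then*
$$\mathbb V[\operatorname{Re}\hat k(x,x')]=\frac{v}{2D}\,\mathbb E\big[|\phi(x)|^2|\phi(x')|^2\big].\tag{3}$$

*Proof.* The values of $\hat k$ form a compound Poisson vector. Each joint cumulant of order $j$ contains the factor $\mathbb E[c^j]$, so those of orders $2,\dots,n$ vanish. This proves the first claim. In particular $\mathbb E[(\hat k-k)^2]=0$, so the real part carries half of the variance $\mathbb V[\hat k(x,x')]=v\,\mathbb E[|\phi(x)|^2|\phi(x')|^2]/D$. ∎

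### 4.2 Weights in a Sector

The Fejér weight multiplies the variance by $n$ and needs the whole half-plane. The next theorem, proved in Appendix B.2, removes both drawbacks.

**Theorem 7.** *Let $\pi/4<\theta\le\pi/2$ and $\eta>0$. There is a constant $C_{\theta,\eta}$ such that, for every $n\ge2$, some finitely supported weight of order $n$ takes its values in $S_\theta$, has radius $C_{\theta,\eta}\,n^{\gamma}$, and satisfies $v\le2+\eta$.*

The exponent $\gamma$ is the one in Szegő's (1925) version of Markov's inequality at a corner. Our proof uses the classical exterior conformal map argument for such inequalities. The additional step is to start from a one-sided bound on the real part of a polynomial instead of a bound on its modulus.

**Comparison with the unweighted sketch.** Consider the complex Rademacher sketch of degree $p$ with unit inputs $x,x'$, and put $V:=\big(1+(x^\top x')^2-\sum_jx_j^2x_j'^2\big)^p$. Wacker et al. (2024) show that its variance is $(V-(x^\top x')^{2p})/D$. With the weights of Theorem 7, the variance (3) is at most $(1+\eta/2)V/D$.

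### 4.3 Bias and Variance of the Posterior

Let $\mathcal L$ be the complex linear span of the random variables $\phi(x)$, and let $\mathbf u:=(\phi(x_i))_{i\le N}$. We describe the feature by two numbers $\kappa\ge1$ and $\Lambda$ such that
$$\|\xi\|_{16}^4\le\kappa\|\xi\|_2^4\quad\text{for all }\xi\in\mathcal L,\qquad\big\|\mathbf u^*(\mathbf K+\lambda\mathbf I)^{-1}\mathbf u\big\|_q\le\Lambda,\quad\text{where } q:=2n+6.\tag{4}$$
Below, $\|\cdot\|_{\mathcal H}$ is the norm of the reproducing kernel Hilbert space of $k$. The theorem is proved in Appendix B.4.

**Theorem 8.** *Let $s\ge1$ and $\log\det(\mathbf I+\mathbf K/\lambda)\le s$. Consider the sketch (2) with a weight of order $n$ and radius $L$, and with $D\ge\max\{2L\Lambda,\ 25000\,\kappa^2Ls\}$. Let $(Z,\sigma^2)$ be either of the pairs*
$$\big(\hat k_N(x,x')-k_N(x,x'),\ \ k_N(x,x)k_N(x',x')\big),\qquad\big(\hat\mu_N(x)-\mu_N(x),\ \ k_N(x,x)\|\mu_N\|_{\mathcal H}^2\big).$$
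*Then*
$$|\mathbb EZ|\le C\sigma\sqrt{v\kappa}\,\Big[\Big(\frac{2L\Lambda}{D}\Big)^n+e^{-D/(512\kappa L)}\Big],\qquad\mathbb V[Z]\le\frac{C\sigma^2v\kappa}{D}.$$

Proposition 6 alone does not give this result, because the power series of the matrix inverse diverges for some draws. The condition $\operatorname{Re}c\ge0$ lets us control those draws, so the bound needs no conditioning on a good event.

## 5 Approximating Polynomial Kernels

We now take $k(x,x')=(x^\top x')^p$ on $\mathbb R^d$ and consider two features.

- The *product feature* of Wacker et al. (2024) is $\phi(x)=\prod_{i=1}^p\mathbf w_i^\top x$, with independent real or complex Gaussian or Rademacher vectors $\mathbf w_i$.
- The *tensor train feature* (cf. Rakhshan and Rabusseau, 2020) is $\phi(x)=\mathbf g^\top\mathbf h_p$, where $\mathbf h_0=1$ and $\mathbf h_i=\mathbf G_i(\mathbf h_{i-1}\otimes x)$. Each $\mathbf G_i$ has $m:=2pq^6$ rows and $\mathcal{CN}(0,1/m)$ entries, $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I_m)$, and all entries are independent.

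The following bounds are proved in Appendix C.

**Proposition 9.** *Suppose that $\log\det(\mathbf I+\mathbf K/\lambda)\le s$. The product feature satisfies (4) with $\kappa=15^{2p}$ and $\Lambda=(2q)^ps$. The tensor train feature satisfies (4) with $\kappa=18$ and $\Lambda=8s+2q$.*

We can now state our main result.

**Theorem 10 (Optimal Size).** *Let $s\ge1$, $0<\epsilon<1/4$ and $d^p\ge2\,(2p-1)!!\,(s/\epsilon+\epsilon^{-2})$. Up to factors depending only on $\theta$, the smallest size of an $(s,\epsilon)$-accurate sketch of angle $\theta$ is*
$$\frac1{\epsilon^2}+s\cdot\begin{cases}1/\epsilon&\text{if }0\le\theta<\pi/4,\\ 1/\sqrt\epsilon&\text{if }\theta=\pi/4,\\ \log^{2-2\theta/\pi}(1/\epsilon)&\text{if }\pi/4<\theta\le\pi/2.\end{cases}$$
*The upper bound holds for every $d$. It is attained by a data-independent sketch whose features can each be evaluated in time $d\cdot\operatorname{poly}(p,\log(1/\epsilon))$.*

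*Proof.* For the upper bound, apply Theorem 8 to the tensor train feature, which costs $\mathcal O(pm^2d)$ operations.

- If $\theta<\pi/4$, take $c=1$ and $D=C(s/\epsilon+\epsilon^{-2})$.
- If $\theta=\pi/4$, take Example 1 and $D=C(s/\sqrt\epsilon+\epsilon^{-2})$.
- If $\theta>\pi/4$, take Theorem 7 with $\eta=1$ and $n=\lceil\log(1/\epsilon)\rceil$, and take $D=C(L(s+n)+\epsilon^{-2})$. Note that $Ln=\mathcal O_\theta(\epsilon^{-2})$.

In each case the bias and the standard deviation are at most $\epsilon\sigma/2$ once $C$ is large enough.

For the lower bound, note that independent uniform points on the unit sphere satisfy $\mathbb E(x^\top x')^{2p}\le(2p-1)!!/d^p$. Hence $N$ such points have $\mathbb E[1/r]\le1/N+(2p-1)!!/d^p$. For large $N$, some choice of points therefore has $r\ge s/\epsilon+\epsilon^{-2}$. Theorem 3 then gives the second term.

The first term follows from a standard rank argument. Apply Definition 2 with the empty training set to all pairs of these points. The entrywise real part $\mathbf B$ of $\hat{\mathbf K}$ has rank at most $2M$, so $\operatorname{tr}\mathbf B\le\sqrt{2M}\,\|\mathbf B\|_F$. By the Cauchy–Schwarz inequality,
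$$(1-\epsilon)N\le\mathbb E\operatorname{tr}\mathbf B\le\sqrt{2D}\,(\|\mathbf K\|_F+\epsilon N)\le\sqrt{2D}\cdot2\epsilon N .$$
This gives $D\ge1/(16\epsilon^2)$. ∎

Some condition on $d$ is necessary, since $\binom{d+p-1}{p}$ features represent the kernel exactly. As an illustration of the theorem, take $\epsilon=s^{-1/2}$. The optimal sizes at angles $0$, $\pi/4$ and $\pi/2$ are then of order $s^{3/2}$, $s^{5/4}$ and $s\log s$.

The Hermitian barrier can also be passed without changing the features of Wacker et al. (2024).

**Corollary 11.** *Let $s\ge1$ and $0<\epsilon<1/4$. Weighted product features give an $(s,\epsilon)$-accurate sketch of angle $\pi/2$ and size $C^p\big(\epsilon^{-2}+s\log^{p+1}(1/\epsilon)\big)$.*

*Proof.* Use Theorem 7 with $\theta=\pi/2$, $\eta=1$ and $n=\lceil\log(1/\epsilon)\rceil$. Then $L\le Cn$, $\kappa\le C^p$ and $L\Lambda\le C^pn^{p+1}s$, and Theorem 8 applies. ∎

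## 6 Conclusion

Complex features lower the variance of a kernel approximation. As long as the approximation is Hermitian and independent of the noise level, its posterior variance keeps a worst-case relative bias of order at least $s/D$. Complex weights change this rate exactly when their angle reaches $45$ degrees, and Theorem 10 gives the optimal rate at every angle up to $90$ degrees.

Our results are theoretical, and the constants in Theorems 7 and 8 are large. The explicit weights of Examples 1 and 2 are the natural candidates for experiments. The upper bounds require independent features, and we leave their extension to TensorSRHT open.

## Appendix A. Proofs for Section 3

We prove Theorem 3 and Remark 4.

**Reduction to one variable.** On the training inputs, the matrix of $\hat k_N$ is $\lambda\hat{\mathbf K}(\hat{\mathbf K}+\lambda\mathbf I)^{-1}$. The matrix $\hat{\mathbf K}$ has at most $M$ nonzero eigenvalues, counted with algebraic multiplicity, and they lie in $S_\theta$. For each such eigenvalue $a$, place mass $1/(2D)$ at $Da/N$ and at its conjugate. Let $\nu$ be the expectation of the resulting measure. It lives on $S_\theta\setminus\{0\}$ and has mass at most $1$. With $\tau:=N/(D\lambda)$,
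$$\frac1N\sum_{i=1}^N\mathbb E[\operatorname{Re}\hat k_N(x_i,x_i)]=\int\frac{d\nu(c)}{c^{-1}+\tau}=:\psi(\tau).$$
The exact value $N^{-1}\operatorname{tr}\mathbf K(\mathbf I+\mathbf K/\lambda)^{-1}$ lies between $1-\|\mathbf K\|_F^2/(N\lambda)$ and $1$. For $\lambda\ge N/s$ we have $\|\mathbf K\|_F^2/(N\lambda)\le s/r\le\epsilon$. The hypothesis therefore gives
$$|\psi(\tau)-1|\le2\epsilon<\tfrac12\qquad\text{for }0<\tau\le\tau_0:=s/D.\tag{5}$$
Write $w:=1/c$ and $u:=1/(w+\tau)$. Both lie in $S_\theta$, and $|u|\le1/\tau$. We have $\psi(\tau)=\int\operatorname{Re}u\,d\nu$ and $-\psi'(\tau)=\int\operatorname{Re}(u^2)\,d\nu$.

**Part 1.** Here $\operatorname{Re}(u^2)\ge\cos(2\theta)|u|^2$. By the Cauchy–Schwarz inequality and (5), $-\psi'\ge\cos(2\theta)\psi^2\ge\cos(2\theta)/4$ on $(0,\tau_0]$. Integrating gives $4\epsilon\ge\tau_0\cos(2\theta)/4$.

**Part 2.** Here $\operatorname{Re}(w^2)\ge0$, so
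$$\operatorname{Re}(u^2)=\big(\operatorname{Re}(w^2)+2\tau\operatorname{Re}w+\tau^2\big)|u|^4\ge\tau|u|^2\operatorname{Re}u\ge\tau(\operatorname{Re}u)^3 .$$
Hölder's inequality gives $-\psi'\ge\tau\psi^3\ge\tau/8$. Integrating gives $4\epsilon\ge\tau_0^2/16$.

**Part 3.** For $\operatorname{Re}\zeta>0$, put $\tau=\zeta^{-\gamma}$. Since $\pi-\theta=\gamma\pi/2$ and $\gamma\ge1$, the angle between $\tau$ and $-S_\theta$ is at least $\pi/2-|\arg\zeta|$. Hence $|w+\tau|\ge|\tau|\cos(\arg\zeta)$ for $w\in S_\theta$. It follows that $\psi(\zeta^{-\gamma})$ is holomorphic in $\zeta$ and that
$$|\psi(\zeta^{-\gamma})|\le|\zeta|^{\gamma+1}/\operatorname{Re}\zeta .$$
At $\zeta=1/2$ this bound is at most $1/2$, so (5) forces $\zeta_0:=\tau_0^{-1/\gamma}>1/2$. The function $g(\zeta):=(\psi(\zeta^{-\gamma})-1)/(1+\zeta)^3$ satisfies
$$|g|\le5\ \text{ on }\operatorname{Re}\zeta\ge\tfrac14,\qquad|g|\le2\epsilon\ \text{ on }[\zeta_0,\infty),\qquad|g(\tfrac12)|\ge\tfrac4{27}>\tfrac17 .$$

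Consider the half-plane $\operatorname{Re}\zeta>1/4$ with the slit $[\zeta_0,\infty)$ removed. The harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin\frac{4\zeta-1}{4\zeta_0-1}$. Its value $\omega$ at $\zeta=1/2$ is at least $1/(2\pi\zeta_0)$. The two-constants theorem, that is, the maximum principle for $\log|g|$ (Ransford, 1995), gives
$$\tfrac17\le5^{1-\omega}(2\epsilon)^\omega\le5\epsilon^\omega .$$
Thus $\log(1/\epsilon)\le2\pi\zeta_0\log35\le23\,\zeta_0$. Since $D/s=\zeta_0^\gamma$, the claim follows.

Part 3 uses only that $\nu$ has total variation at most $1$. For Remark 4, form a measure $\nu_j$ from each sketch with the common value of $D$, and take $\nu=\sum_ja_j\nu_j$. ∎

## Appendix B. Proofs for Section 4

### B.1 Key Lemma

Fix $\theta\in(\pi/4,\pi/2]$ and put $\Omega_L:=S_\theta\cap\{|z|\le L\}$.

**Lemma 12.** *Let $\ell\ge4$ and $L=16\ell n^\gamma$. Let $P$ be a real polynomial of degree at most $n$, let $b\ge0$, and suppose that $\operatorname{Re}P(z)+b|z|^2\ge0$ on $\Omega_L$. Then, for an absolute constant $C_1$,*
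$$|P(z)|\le C_1\ell^{5/2}\,(P(1)+4b)\qquad\text{for all complex }z\text{ with }|z|\le\ell .$$

*Proof.* By continuity in $b$, we may assume $b>0$. Since $P(1)+b\ge0$, we may then normalize $P(1)+4b=1$, which gives $b\le1/3$.

For real $a<a'$ and $\vartheta\le\pi/2$, let $E(a,a',\vartheta)$ be the closed lens $|\arg\frac{z-a}{a'-z}|\le\vartheta$. It is convex. It lies in $a+S_\vartheta$ and in the disc with diameter $[a,a']$.

*Step 1: the real axis.* Since $4\cos(2\pi/5)>1$, the polynomial $Q(z):=P(z)+4bz^2$ has nonnegative real part on $E(0,L,\pi/5)$. The map $(z/(L-z))^{5/2}$ sends the interior of this lens onto the right half-plane. By Harnack's inequality, a nonnegative harmonic function $h$ on the half-plane satisfies $h(y)\le(y/x)h(x)$ for $0<x\le y$. Therefore
$$P(\ell)\le Q(\ell)\le\Big(\frac{\ell(L-1)}{L-\ell}\Big)^{5/2}Q(1)\le6\ell^{5/2}.$$
Put $\tilde P(z):=\ell^{-5/2}P(\ell z)$ and $T:=8n^\gamma$. Then $\tilde P(1)\le6$ and $\operatorname{Re}\tilde P(z)\ge-|z|^2$ on $\Omega_{2T}$. It remains to bound $\tilde P$ on the unit disc.

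*Step 2: a shifted sector.* Fix $z\in1+S_\theta$ with $\varrho:=|z|\le T$, so that $\varrho\ge1$. The function $f:=\tilde P+4\varrho^2$ has nonnegative real part on the convex set $\Omega_{2\varrho}$. Let $\delta(\cdot)$ be the distance to the boundary of this set, which is a concave function on it. The Schwarz lemma gives $|f'|\le2\operatorname{Re}f/\delta\le2|f|/\delta$.

We have $\delta(x)\ge x/2$ for $x\in[1,\varrho]$, and $\delta(z)\ge1/2$. The integral of $1/\delta$ along the segments from $1$ to $\varrho$ and from $\varrho$ to $z$ is thus at most
$$2\log\varrho+\int_0^1\frac{2\sqrt2\,\varrho\,dt}{1+t(\varrho-1)}\le3+5\log\varrho .$$
By Grönwall's inequality, $|f(z)|\le e^6\varrho^{10}f(1)$. Since $f(1)\le10\varrho^2$, we obtain $|\tilde P(z)|\le C|z|^{12}$.

*Step 3: outside the sector.* Let $E:=E(1,T,\theta)$, and define
$$w(z):=\frac{z-1}{z-T},\qquad B(z):=\frac{1-w(z)^{1/\gamma}}{1+w(z)^{1/\gamma}} .$$
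The map $w$ sends the complement of $E$ in the Riemann sphere onto the sector $|\arg w|<\pi-\theta=\gamma\pi/2$. So $B$ sends this complement conformally onto the unit disc, with $B(\infty)=0$.

The lens $E$ contains $E(1,3,\pi/4)$, which contains the disc of radius $\tan(\pi/8)$ about $2$. Hence $|z|\le6|z-2|$ on $\partial E$. The function $\tilde P(z)B(z)^n(z-2)^{-12}$ is holomorphic outside $E$, including at infinity. By Step 2 it is bounded by $C$ on $\partial E$, and by the maximum principle it is bounded by $C$ outside $E$.

A point with $|z|<1$ lies outside $E$ and satisfies $|w(z)|\le2/(7n^\gamma)$. As $1/\gamma\ge2/3$, this gives $|w(z)|^{1/\gamma}\le1/(2n)$ and $|B(z)|^{-n}\le3$. Therefore $|\tilde P(z)|\le3^{13}C$. ∎

### B.2 Proof of Theorem 7

Let $L=16\ell n^\gamma$, with $\ell\ge4$ chosen below. Let $\mathcal M\subset\mathbb R^{n+1}$ be the convex hull of the vectors $(\operatorname{Re}c,\dots,\operatorname{Re}c^n,|c|^2)$ for $c\in\Omega_L$. This set is compact.

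It suffices to show that $\mathcal M$ meets the ray $\{(1,0,\dots,0,v):v\le2+\eta\}$. Indeed, a point of the intersection is the moment vector of a finitely supported law. Averaging this law with its complex conjugate removes the imaginary parts of its moments.

Suppose the two sets are disjoint. Strict separation gives a real polynomial $P$ of degree at most $n$ and a real number $b$ such that
$$\operatorname{Re}P(z)+b|z|^2\ge0\ \text{ on }\Omega_L,\qquad P(0)+P'(0)+(2+\eta)b<0 .\tag{6}$$
Here $b\ge0$, because the ray is unbounded below. Put $A:=P(1)+4b\ge0$. By Lemma 12 and Cauchy's estimates, on $|z|\le2$ the polynomial $P$ differs from its quadratic Taylor polynomial at $0$ by at most
$$C_1A\,\ell^{5/2}\sum_{j\ge3}(2/\ell)^j\le16C_1A\,\ell^{-1/2}.$$

Let $a:=\min\{\tan\theta,\sqrt3\}$ and $\omega:=1-a^{-2}$. Then $\omega>0$, because $\theta>\pi/4$. Let $c_0$ equal $1$ with probability $\omega$, and $1\pm\mathrm ia$ with probability $(1-\omega)/2$ each. Then $c_0\in\Omega_2$, $\mathbb E[c_0]=1$, $\mathbb E[c_0^2]=0$ and $\mathbb E|c_0|^2=2$. Consequently,
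$$\omega\,(P(1)+b)\le\mathbb E\big[\operatorname{Re}P(c_0)+b|c_0|^2\big]\le P(0)+P'(0)+2b+16C_1A\,\ell^{-1/2}.$$
Since $A$ is the sum of the nonnegative numbers $P(1)+b$ and $3b$, we get
$$P(0)+P'(0)+(2+\eta)b\ge\big(\min\{\omega,\eta/3\}-16C_1\ell^{-1/2}\big)A .$$
For $\ell$ large enough in terms of $\theta$ and $\eta$, the right side is nonnegative. This contradicts (6). ∎

### B.3 A Lower Tail Bound

We work under the assumptions of Theorem 8. Put $\mathbf z:=(\mathbf K+\lambda\mathbf I)^{-1/2}\mathbf u$ and $\mathbf H:=\mathbb E[\mathbf z\mathbf z^*]=\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$. The bound on the log-determinant gives
$$\operatorname{tr}\mathbf H\le s,\qquad\mathbf I-\mathbf H\succeq e^{-s}\mathbf I .\tag{7}$$
By (4) and Minkowski's inequality, $\||\mathbf z|^2\|_8\le\sqrt\kappa\,s$. Let $(M_t)$ be a Poisson process of rate $D$ with $M_1=M$, and define
$$\mathbf P_t:=\mathbf I-t\mathbf H+\frac1D\sum_{\ell\le M_t}(\operatorname{Re}c_\ell)\,\mathbf z_\ell\mathbf z_\ell^*,\qquad0\le t\le1 .$$
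The next proof adapts the PAC-Bayesian method of Oliveira (2016).

**Lemma 13.** *For each $t\in[0,1]$, we have $\mathbf P_t\succeq\mathbf I/2$ with probability at least $1-2e^{-D/(128\kappa L)}$.*

*Proof.* Write $b_\ell:=\operatorname{Re}c_\ell\in[0,L]$, so that $\mathbb E[b_\ell]=1$ and $\mathbb E[b_\ell^2]\le L$. Let $\mathbf B$ be the sum in $\mathbf P_t$, including the factor $1/D$, restricted to the terms with $|\mathbf z_\ell|^2\le8\kappa s$. For a unit vector $\mathbf w$,
$$\mathbf w^*(t\mathbf H-\mathbb E\mathbf B)\mathbf w\le\frac{\mathbb E[|\mathbf w^*\mathbf z|^2|\mathbf z|^2]}{8\kappa s}\le\frac18 .$$
It therefore suffices to show that $\mathbb E\mathbf B-\mathbf B\preceq\frac38\mathbf I$ with the stated probability.

Put $h:=D/(8\kappa L)$ and
$$f(\mathbf a):=h\,\mathbf a^*(\mathbb E\mathbf B-\mathbf B)\mathbf a-\frac{h^2\kappa L}{2D}(\mathbf a^*\mathbf H\mathbf a)^2 .$$
The exponential formula for compound Poisson sums, together with $e^{-x}-1+x\le x^2/2$ for $x\ge0$, gives $\mathbb E[e^{f(\mathbf a)}]\le1$ for each $\mathbf a\in\mathbb C^N$.

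Let $\pi_{\mathbf w}:=\mathcal{CN}(\mathbf w,\delta\mathbf I)$ with $\delta:=1/(192\kappa s)$. By Markov's inequality, $\int e^f\,d\pi_{\mathbf 0}\le e^{h/16}$ with probability at least $1-e^{-h/16}$. On this event, Jensen's inequality gives, for all unit vectors $\mathbf w$ at once,
$$\int f\,d\pi_{\mathbf w}\le\frac h{16}+\operatorname{KL}(\pi_{\mathbf w}\,\|\,\pi_{\mathbf 0})=\frac h{16}+\frac1\delta\le\frac h8 .$$
The last step uses $D\ge25000\,\kappa^2Ls$. Minkowski's inequality gives $\int(\mathbf a^*\mathbf H\mathbf a)^2\,d\pi_{\mathbf w}\le(1+2^{1/4}\sqrt{\delta s})^4\le2$. Dividing by $h$, we obtain
$$\mathbf w^*(\mathbb E\mathbf B-\mathbf B)\mathbf w\le\delta\operatorname{tr}\mathbf B+\tfrac18+\tfrac18 .$$

Finally, $\mathbb E\exp(\sum_{\ell\le M_t}b_\ell/L)\le e^{2D/L}$, so $\sum_{\ell\le M_t}b_\ell\le3D$ with probability at least $1-e^{-D/L}$. In that case $\delta\operatorname{tr}\mathbf B\le24\,\delta\kappa s=1/8$. ∎

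### B.4 Proof of Theorem 8

**Step 1: a common form for the errors.** Let $\mathbf f,\mathbf g$ be vectors with entries in $\mathcal L$, and let $\mathbf f_\ell,\mathbf g_\ell$ be their copies built from $\phi_\ell$. Define
$$\Delta_t(\mathbf f,\mathbf g):=\frac1D\sum_{\ell\le M_t}c_\ell\,\mathbf f_\ell\mathbf g_\ell^*-t\,\mathbb E[\mathbf f\mathbf g^*].$$
For $\xi,\xi'\in\mathcal L$, put
$$\boldsymbol\alpha:=\Delta_t(\xi,\mathbf z),\quad\boldsymbol\beta:=\Delta_t(\mathbf z,\xi'),\quad\mathbf R:=(\mathbf I+\Delta_t(\mathbf z,\mathbf z))^{-1},\quad Z_t(\xi,\xi'):=\Delta_t(\xi,\xi')-\boldsymbol\alpha\mathbf R\boldsymbol\beta .$$
The inverted matrix has Hermitian part $\mathbf P_t$. By (7),
$$\|\mathbf R\|\le\rho:=\max\{2,\ 1/\lambda_{\min}(\mathbf P_t)\}\le e^s .$$

Let $\mathbf a_x:=(\mathbf K+\lambda\mathbf I)^{-1}k(X,x)$, $\xi_x:=\phi(x)-\mathbf a_x^\top\mathbf u$ and $\mathbf b:=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y$. With $\mathbf A:=\hat{\mathbf K}+\lambda\mathbf I$, we have
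$$\hat k(x,X)=\mathbf a_x^\top\mathbf A+\Delta_1(\xi_x,\mathbf u),\quad\hat k(X,x')=\mathbf A\mathbf a_{x'}+\Delta_1(\mathbf u,\xi_{x'}),\quad\mathbf y=\mathbf A\mathbf b-\Delta_1(\mathbf u,\mathbf b^\top\mathbf u).$$
Substituting these identities into (1) gives
$$\hat k_N(x,x')-k_N(x,x')=Z_1(\xi_x,\xi_{x'}),\qquad\hat\mu_N(x)-\mu_N(x)=Z_1(\xi_x,\mathbf b^\top\mathbf u).$$
Moreover, $\|\xi_x\|_2^2=k_N(x,x)-\lambda|\mathbf a_x|^2\le k_N(x,x)$ and $\|\mathbf b^\top\mathbf u\|_2=\|\mu_N\|_{\mathcal H}$. By homogeneity, it suffices to prove the bounds with $\sigma=1$ for $Z_t=Z_t(\xi,\xi')$, where $\|\xi\|_2=\|\xi'\|_2=1$.

**Step 2: adding one feature.** Let $(c,\xi,\xi',\mathbf z)$ now denote a fresh copy, independent of the process. Put
$$\tau:=\mathbf z^*\mathbf R\mathbf z/D,\qquad\chi:=(\xi-\boldsymbol\alpha\mathbf R\mathbf z)(\overline{\xi'}-\mathbf z^*\mathbf R\boldsymbol\beta),\qquad Y:=L\rho|\mathbf z|^2/D .$$
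By the Sherman–Morrison formula, adding this term to the sums changes $Z_t$ by $D^{-1}c\chi/(1+c\tau)$. Between jumps, $Z_t$ has derivative $-\mathbb E'[\chi]$, where $\mathbb E'$ averages over the fresh copy.

The new term can only increase the Hermitian part $\mathbf P_t$. So the updated inverse $\mathbf R_+$ also has norm at most $\rho$, and
$$|c\tau|\le Y,\qquad|1+c\tau|^{-1}=|1-c\,\mathbf z^*\mathbf R_+\mathbf z/D|\le1+Y .\tag{8}$$
Since $\rho\le e^s$, all these quantities have finite moments. As $Z_0=0$, the compensation formula for the jumps gives
$$\mathbb E[Z_1]=\int_0^1\mathbb E\Big[\Big(\frac c{1+c\tau}-1\Big)\chi\Big]dt .\tag{9}$$

The Poincaré inequality for Poisson processes (Last and Penrose, 2017, Theorem 18.7) bounds the variance of a square-integrable functional by the expected squared effect of adding one point, integrated against the intensity. With the right side evaluated at $t=1$, it gives
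$$\mathbb V[Z_1]\le\frac vD\,\mathbb E\big[(1+Y)^2|\chi|^2\big].\tag{10}$$

Now expand
$$\frac c{1+c\tau}=\sum_{j=0}^{n-1}c(-c\tau)^j+\frac{c(-c\tau)^n}{1+c\tau}.$$
The weight $c$ is independent of $\tau$ and $\chi$, so the finite sum has mean $1$ over $c$. Together with (8), this yields
$$\Big|\mathbb E_c\Big[\frac c{1+c\tau}\Big]-1\Big|\le\sqrt v\,(1+Y)\min\{Y^n,2\}.\tag{11}$$

**Step 3: moments.** Put $W:=(1+|\boldsymbol\alpha|)(1+|\boldsymbol\beta|)$. Conditionally on the process, the first factor of $\chi$ and the conjugate of the second lie in $\mathcal L$. Since $\mathbf H\preceq\mathbf I$, assumption (4) gives the conditional bounds
$$\|\chi\|_4\le\sqrt\kappa\,\rho^2W,\qquad\|Y\|_q\le\rho L\Lambda/D\le\rho/2 .\tag{12}$$

The vector $\boldsymbol\alpha$ is a centered compound Poisson sum with jumps $\mathbf J=c\,\xi\mathbf z^*/D$. We apply Rosenthal's inequality in Hilbert space (Pinelis, 1994) to its increments over finer and finer partitions of $[0,t]$. This gives
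$$\||\boldsymbol\alpha|\|_8\le C\big[(D\,\mathbb E|\mathbf J|^2)^{1/2}+(D\,\mathbb E|\mathbf J|^8)^{1/8}\big].$$
We have $\|\,|\xi||\mathbf z|\,\|_8\le\sqrt{\kappa s}$ and $v\le2L$. Hence $D\,\mathbb E|\mathbf J|^j\le2(L\kappa s/D)^{j-1}\le2$ for $j\in\{2,8\}$. The same holds for $\boldsymbol\beta$, so $\|W\|_4\le C$.

**Step 4: conclusion.** Lemma 13 and the lower bound on $D$ give
$$e^{6s}\Pr(\rho>2)^{1/2}\le\sqrt2\,e^{-D/(512\kappa L)}.\tag{13}$$
Condition on the process in (9), and apply (11), (12) and the Cauchy–Schwarz inequality. The conditional expectation has modulus at most
$$8\sqrt{v\kappa}\,(2L\Lambda/D)^n\,W\quad\text{if }\rho=2,\qquad2\sqrt{v\kappa}\,e^{3s}\,W\quad\text{if }\rho>2 .$$
The first case uses $q\ge2n+2$. Taking expectations and using $\|W\|_4\le C$ and (13) proves the bound on the bias. In the same way, (10) and (12) give
$$\mathbb V[Z_1]\le\frac{v\kappa}D\,\mathbb E[\rho^6W^2]\le\frac{Cv\kappa}D\big(1+e^{6s}\Pr(\rho>2)^{1/2}\big)\le\frac{Cv\kappa}D .\qquad∎$$

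## Appendix C. Proofs for Section 5

We prove Proposition 9, with $\mathbf z$ and $\mathbf H$ as in Appendix B.3. The second quantity in (4) is $\||\mathbf z|^2\|_q$.

**Product feature.** The real and imaginary parts of each $\xi\in\mathcal L$ are polynomials of degree $p$ in independent Gaussian or Rademacher variables. Hypercontractivity (O'Donnell, 2014), applied to both parts, gives $\||\xi|^2\|_j\le(2j-1)^p\|\xi\|_2^2$ for $j\ge1$. Taking $j=8$ gives $\kappa$. Taking $j=q$ and summing over the coordinates of $\mathbf z$ gives $\Lambda$.

**Tensor train feature.** We have $\mathbf h_p=\mathbf Sx^{\otimes p}$ for a random linear map $\mathbf S$. We first show that every unit tensor $\mathbf t\in(\mathbb C^d)^{\otimes p}$ satisfies
$$\mathbb E|\mathbf S\mathbf t|^2=1,\qquad\big\||\mathbf S\mathbf t|^2-1\big\|_q\le1/q .\tag{14}$$
We use the following inequality of Rio (2009): if $U,V$ are real with $\mathbb E[V\mid U]=0$ and $q\ge2$, then $\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$.

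Let $U_i$ be the squared norm of the tensor obtained from $\mathbf t$ after applying $\mathbf G_1,\dots,\mathbf G_i$. Condition on the earlier matrices. By a singular value decomposition, $U_i/U_{i-1}$ is an average of $m$ independent variables, each a convex combination of standard exponential variables. Each has mean $1$ and centered $L^q$ norm at most $q$. Thus $(U_i)$ is a martingale, and Rio's inequality gives $\|U_i-U_{i-1}\|_q^2\le(q^3/m)\|U_{i-1}\|_q^2$. Applying the inequality along the martingale gives
$$\|U_i\|_q^2\le(1+q^4/m)^i,\qquad\|U_p-1\|_q^2\le(1+q^4/m)^p-1\le q^{-2}.$$
This proves (14). By polarization, it also shows that $\phi$ is a feature for $k$.

Each $\xi\in\mathcal L$ has the form $\mathbf g^\top\mathbf S\mathbf t$, so $|\xi|^2$ is $|\mathbf S\mathbf t|^2$ times an independent standard exponential variable. As $q\ge8$, we may take $\kappa=18\ge((8!)^{1/8}\cdot9/8)^2$.

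Conditionally on $\mathbf S$, the vector $\mathbf z$ is complex Gaussian with a covariance matrix $\hat{\mathbf H}$ of mean $\mathbf H$. We pass from (14) to this matrix by the usual argument for approximate matrix products (Kane and Nelson, 2014). In an eigenbasis of $\mathbf H$ with eigenvalues $h_i$, polarization of (14) gives $\|\hat H_{ij}-H_{ij}\|_q\le2\sqrt{h_ih_j}/q$. Minkowski's inequality then yields
$$\big\|\,\|\hat{\mathbf H}-\mathbf H\|_F\big\|_q\le2s/q,\qquad\|\operatorname{tr}\hat{\mathbf H}\|_q\le2s .$$
Conditionally on $\mathbf S$, we have $\mathbb E\exp(|\mathbf z|^2/(2\|\hat{\mathbf H}\|))\le\exp(\operatorname{tr}\hat{\mathbf H}/\|\hat{\mathbf H}\|)$. Hence $|\mathbf z|^2$ exceeds $2\operatorname{tr}\hat{\mathbf H}+2a\|\hat{\mathbf H}\|$ with probability at most $e^{-a}$. Its conditional $L^q$ norm is therefore at most $2\operatorname{tr}\hat{\mathbf H}+2q\|\hat{\mathbf H}\|$. Since $\|\mathbf H\|\le1$, we conclude that
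$$\||\mathbf z|^2\|_q\le4s+2q(1+2s/q)=8s+2q .\qquad∎$$
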